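\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathcal R}

\begin{document}

\title{A Short Proof of the Dual Theorem on\\ Derandomized Low-rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item
The dual theorem of Pan, Zhao and Svadlenka says that one fixed multiplier is
likely to yield a close low-rank approximation of a perturbed factor-Gaussian
matrix. Its known proofs import perturbation theorems for subspaces and
estimates from random matrix theory.
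\item
We prove it from scratch, using one block identity and one Gaussian test
vector. The proof covers any oversampling, any multiplier of full rank, and
any perturbation, even one that depends on the Gaussian factors.
\item
A dimension count turns our bound into a relative error bound whose leading
factor is optimal. This also corrects the detailed estimate that accompanies
the original theorem.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{The problem and our proof briefly}

Sampling algorithms approximate a matrix $M$ by projecting it onto the range of
$MB$, where the multiplier $B$ has few columns. Usually $M$ is fixed and $B$ is
random \cite{HMT11}. The main result of Pan, Zhao and Svadlenka
\cite[Theorem 1.4]{PZS16} exchanges these roles: $B$ is fixed, while
$M=UV+E$ for Gaussian factors $U$ and $V$ and a small perturbation $E$.

The proofs in \cite{PZS16} and \cite{PLSZ19} bound the error through the
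truncated SVD of $M$. The perturbation spoils the distribution of the singular
vectors, so these proofs must then work their way back to $V$. We stay with
$V$ throughout. The error matrix vanishes on the range of $B$ and is no larger
than $E$ on the null space of $V$. These two subspaces span the whole space,
and it only remains to estimate the norm of one explicit matrix.

\subsection{Some definitions}

\begin{itemize}
\item
All matrices are real. We write $\RR(W)$, $\ker W$, $W^+$, $\|W\|$ and
$\|W\|_F$ for the range, null space, Moore--Penrose inverse, spectral norm and
Frobenius norm of $W$. We put $\kappa(W)=\|W\|\,\|W^+\|$.
\item
$\sigma_j(W)$ is the $j$th largest singular value, and $[W]_r$ is the SVD of
$W$ truncated to $r$ terms. $(W_1\mid W_2)$ is a block row, and $O$ is a zero
block.
\item
A matrix or vector is \emph{Gaussian} if its entries are independent standard
normal variables. Its distribution is invariant under fixed orthogonal maps,
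and it has full rank with probability 1. The length of a Gaussian vector in
$\mathbb R^k$ is denoted by $\chi_k$.
\item
The product of independent Gaussian matrices $U\in\mathbb R^{m\times r}$ and
$V\in\mathbb R^{r\times n}$ is called \emph{factor-Gaussian}.
\item
Throughout, $1\le r\le l<\min\{m,n\}$ and
\[
p=l-r,\qquad q=p+1,\qquad \gamma=\frac{4\sqrt{l(n-r)}}{q}.
\]
\end{itemize}

\subsection{The basic algorithm}

\begin{algorithm}\label{alg}
Range Finder (cf. \cite[Algorithm 4.1]{HMT11}, \cite[Algorithm 1.1]{PZS16}).
\begin{description}
\item[{\sc Input:}] An $m\times n$ matrix $M$, an $n\times l$ multiplier $B$,
and a tolerance $\tau\ge0$.
\item[{\sc Computations:}]\mbox{}
\begin{enumerate}
\item Form $MB$.
\item Output a matrix $X$ whose columns are an orthonormal basis of $\RR(MB)$.
\item Put $P=XX^T$, $\tilde M=PM$ and $\Delta=\|M-\tilde M\|$. Report SUCCESS
if $\Delta\le\tau$ and FAILURE if not.
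\end{enumerate}
\end{description}
\end{algorithm}

The approximation $\tilde M=X(X^TM)$ has rank at most $l$. The version in
\cite{PZS16} also discards the short columns of $MB$. That step is not analyzed
there; we cover it in Remark \ref{rdrop}.

\subsection{The dual theorem and its implications}

\begin{theorem}\label{tmain}
Let $M=UV+E$, where $V$ is an $r\times n$ Gaussian matrix and the matrices
$U\in\mathbb R^{m\times r}$ and $E\in\mathbb R^{m\times n}$ are arbitrary and
may depend on $V$. Apply Algorithm \ref{alg} with any fixed multiplier $B$ of
rank $l$.

(i) If $E=O$ and $\rank(U)=r$, then with probability 1 the matrix $X$ has $r$
columns and $\tilde M=M$.

(ii) For every $t>0$, with probability at least $1-2t^{-(l-r+1)}$,
\[
\Delta\le\sqrt{1+t^2\gamma^2}\;\|E\|.
\]
\end{theorem}

This contains \cite[Theorem 1.4]{PZS16}, where $UV$ is factor-Gaussian, $B$ is
well-conditioned and $E$ is small. Indeed, if $\|E\|\le\epsilon<\tau$, then part
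(ii) gives
\[
\PP\{\text{FAILURE}\}\le
2\left(\frac{\gamma\,\epsilon}{\sqrt{\tau^2-\epsilon^2}}\right)^{l-r+1}.
\]
For small $\epsilon$ this is close to 0 already when $l=r$. It then decays at
least geometrically in $l$, because $\gamma$ decreases as $l$ grows.

The dual theorem is accompanied in \cite[Theorem 4.4]{PZS16} by a detailed
estimate in terms of $\sigma_{r+1}(M)$. As printed, that estimate lacks a factor
$\|M\|$ and is false for large $m$. In Section \ref{sdet} we show this and prove
the corrected estimate in a stronger form.

\subsection{Related work and our simplifications}

The proof in \cite{PZS16} combines a first-order perturbation bound for
orthogonal projectors from \cite{PQY15}, a chain of SVDs, a perturbation bound
for inverses, and cited estimates for Gaussian matrices. Further first-order
bounds appear in \cite[Section 6]{PLSZ16}.

The simplest earlier proof known to us is that of Pan, Luan, Svadlenka and Zhao
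\cite[Theorem 5.2]{PLSZ19}. It assumes that $n>36r$, that $l>22(r-1)$, and that
$E$ is small and constant. It rests on four imported results: the deterministic
bound \cite[Theorem 9.1]{HMT11}, a perturbation theorem for singular subspaces,
and tail bounds for the norms of a Gaussian matrix (cf. \cite{DS01}) and of its
pseudo inverse (cf. \cite{CD05}). We use none of the four.

We do borrow two ideas. The cancellation in Lemma \ref{lid} is the one behind
\cite[Theorem 9.1]{HMT11} and, most closely, Lemma 3.1 of Boutsidis, Drineas and
Magdon-Ismail \cite{BDM14}. Estimating the norm of an inverse by means of a
random test vector and the distance of one row from the others is due to Sankar,
Spielman and Teng \cite{SST06}. B\"urgisser and Cucker \cite[Section 3.1]{BC10}
extended that method to rectangular matrices. Our simplifications are these.

\begin{enumerate}
\item
We apply the cancellation to the Gaussian factor itself, in coordinates adapted
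to $B$. This removes the perturbation theory, the factor $U$ and the condition
number $\kappa(B)$ from the proof.
\item
We apply the test vector to a quotient $V_1^+V_2$ of two independent Gaussian
blocks as a whole. No bound on the norm of a Gaussian matrix is needed, and the
calculation reduces to three one-line scalar inequalities.
\item
For the relative error bound, a dimension count replaces the perturbation
theorem for singular subspaces.
\end{enumerate}

\subsection{Organization of the paper}

\begin{itemize}
\item Section \ref{sproof} is the entire proof of Theorem \ref{tmain}.
\item Section \ref{sdet} treats the relative error and compares our estimates
with the earlier ones.
\item Section \ref{sconc} deduces the primal theorem, for Gaussian multipliers.
\item The Appendix bounds an expected value that is used only in the comparison.
\end{itemize}

\section{Proof of Theorem \ref{tmain}}\label{sproof}

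\subsection{Representation and approximation: one identity}

Fix an orthogonal $n\times n$ matrix $Q$ whose first $l$ columns span $\RR(B)$.
Replace $M$, $V$, $E$, $B$ by $MQ$, $VQ$, $EQ$, $Q^TB$. This preserves $MB$,
$\Delta$, all singular values, and the distribution of $V$. So we may assume
that $\RR(B)$ is spanned by the first $l$ coordinate vectors.

Split off the first $l$ columns: $M=(M_1\mid M_2)$ and $V=(V_1\mid V_2)$. Then
$P$ is the orthogonal projector onto $\RR(M_1)$. The blocks $V_1$ and $V_2$ are
independent and Gaussian. From now on assume that $\rank(V_1)=r$, which holds
with probability 1, and write
\[
Y=V_1^+V_2,\qquad N=\begin{pmatrix}-Y\\ I_{n-l}\end{pmatrix},\qquad
f=\|N\|=\sqrt{1+\|Y\|^2}.
\]

\begin{lemma}\label{lid}
The error matrix $D=M-\tilde M$ satisfies
\begin{equation}\label{eid}
D=(O\mid DN)=(O\mid (I-P)EN),\qquad\text{and so}\qquad \Delta\le f\,\|E\|.
\end{equation}
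\end{lemma}

\begin{proof}
The first block of $D$ is $(I-P)M_1=O$, so its second block is $DN$. Since
$V_1V_1^+=I_r$, we have $VN=O$. Hence $MN=EN$.
\end{proof}

For $E=O$ we obtain $\tilde M=M$ and $\RR(X)=\RR(UV_1)=\RR(U)$. This proves part
(i) of Theorem \ref{tmain}. For part (ii) we must bound $\|Y\|$.

\subsection{One Gaussian test vector}

Let $g$ be a standard normal variable, let $a>0$, and let $j$ and $k$ be positive
integers. Then
\begin{align}
\PP\{g^2\ge a\}&\ge\tfrac12\,\PP\{\chi_2^2\ge2a\}=\tfrac12e^{-a},\label{ea}\\
\PP\{\chi_k\le a\}&\le e^{k/2}\,\EE\, e^{-k\chi_k^2/(2a^2)}
=e^{k/2}(1+k/a^2)^{-k/2}\le(ea^2/k)^{k/2},\label{eb}\\
(\EE\chi_k^j)^2&\le\EE\chi_k^{2j}=k(k+2)\cdots(k+2j-2)\le(k+j-1)^j.\label{ec}
\end{align}
The first line is the union bound, and the second is Markov's inequality. The
third uses the Cauchy--Schwarz and the arithmetic--geometric mean inequalities.

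\begin{lemma}\label{ltail}
Let $G$ be an $r\times l$ Gaussian matrix, $H$ a fixed or random $r\times k$
matrix, and $\mathbf x\in\mathbb R^k$ a Gaussian vector, all three independent.
Then, for $s>0$,
\[
\PP\{\|G^+H\|\ge s\}\le2\Big(\frac{4}{qs}\Big)^q\,\EE\|H\mathbf x\|^q .
\]
\end{lemma}

\begin{proof}
We first show that, for a fixed vector $\mathbf y$,
\begin{equation}\label{elaw}
\|G^+\mathbf y\|\ \text{ is distributed as }\ \|\mathbf y\|/\chi_q .
\end{equation}
By scaling and orthogonal invariance we may take $\mathbf y=\mathbf e_1$. The
vector $G^+\mathbf e_1$ is the shortest one that is orthogonal to the last $r-1$
rows of $G$ and has inner product 1 with the first row. Thus it equals
$\mathbf h/\|\mathbf h\|^2$, where $\mathbf h$ is the projection of the first row
onto the orthogonal complement of the other rows. That complement has dimension
$q$ and is independent of the first row. So $\|\mathbf h\|$ is distributed as
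$\chi_q$, which proves (\ref{elaw}).

Next let $g$ be the component of $\mathbf x$ along a top right singular vector of
$G^+H$. Given $G$ and $H$, it is standard normal, and
\begin{equation}\label{eprobe}
\|G^+H\mathbf x\|\ge|g|\,\|G^+H\|.
\end{equation}
Therefore
\[
\tfrac12e^{-q/2}\,\PP\{\|G^+H\|\ge s\}
\le\PP\big\{\|G^+H\mathbf x\|\ge s\sqrt{q/2}\big\}
\le\Big(\frac{2e}{q^2s^2}\Big)^{q/2}\EE\|H\mathbf x\|^q .
\]
The first inequality follows from (\ref{eprobe}) and (\ref{ea}). The second
follows from (\ref{elaw}) and (\ref{eb}), conditionally on $H\mathbf x$. It
remains to note that $2e^2<16$.
\end{proof}

\subsection{Dual theorem: completion of the proof}

Apply Lemma \ref{ltail} with $G=V_1$, $H=V_2$ and $s=t\gamma$. Given $\mathbf x$,
the vector $V_2\mathbf x/\|\mathbf x\|$ is Gaussian. By (\ref{ec}),
\[
\EE\|V_2\mathbf x\|^q=\EE\chi_r^q\;\EE\chi_{n-l}^q\le\big(l(n-r)\big)^{q/2}.
\]
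Consequently
\begin{equation}\label{eY}
\PP\{\|Y\|\ge t\gamma\}\le2t^{-q}.
\end{equation}
Together with Lemma \ref{lid}, this proves part (ii) of Theorem \ref{tmain}.
\hfill$\square$

\begin{remark}\label{rdrop}
\emph{Discarding short columns.} Suppose that columns of $MB$ of norm at most
$\delta$ are removed before Stage 2. Then every column of $DB$ has norm at most
$\delta$, so the first block $D_1$ of $D$ satisfies
$\|D_1\|=\|DBB^+\|\le\delta\sqrt l\,\|B^+\|$. Identity (\ref{eid}) becomes
\[
D=D_1(I_l\mid Y)+(O\mid(I-P)EN),
\]
and $\|(I_l\mid Y)\|=f$. Hence part (ii) holds with $\|E\|$ replaced by
$\|E\|+\delta\sqrt l\,\|B^+\|$. The exact statement (i) refers to $\delta=0$.
\end{remark}

\section{Detailed estimates for dual low-rank approximation}\label{sdet}

We keep the notation of Section \ref{sproof}, assume that $\rank(U)=r$, and
measure the perturbation by
\[
\eta=\|E\|\,\|U^+\|\,\|V_1^+\|.
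\]

\subsection{The relative error: a dimension count}

\begin{theorem}\label{trel}
(i) If $\eta<1/2$, then
\[
\Delta\le\frac{f}{1-2\eta}\,\sigma_{r+1}(M)\qquad\text{and}\qquad
\|M-\tilde M\|_F\le\frac{f}{1-2\eta}\,\|M-[M]_r\|_F .
\]

(ii) If $p>0$, then $\EE f\le1+6\sqrt{l(n-r)}/p$.
\end{theorem}

\begin{proof}
(i) Put $J=\big(\begin{smallmatrix}V_1^+\\ O\end{smallmatrix}\big)$ and
$Z=I_n-JV$. Since $VJ=I_r$ and $DJ=O$, we have $VZ=O$ and $DZ=D$.

Let $\mathcal T$ be the orthogonal complement of the $r$ top right singular
vectors of $M$. For $\mathbf v\in\mathcal T$ we have
$\|M\mathbf v\|\le\sigma_{r+1}(M)\|\mathbf v\|\le\|E\|\,\|\mathbf v\|$, and so
\[
\|\mathbf v-Z\mathbf v\|=\|JU^+(M-E)\mathbf v\|\le2\eta\|\mathbf v\|.
\]
Thus $Z$ maps $\mathcal T$ into $\ker V$, and
$\|Z\mathbf v\|\ge(1-2\eta)\|\mathbf v\|$ on $\mathcal T$. Both spaces have
dimension $n-r$, so this map is a bijection.

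The columns of $N$ lie in $\ker V$. Hence $N=ZW$ for a matrix $W$ with columns in
$\mathcal T$ and with $\|W\|\le f/(1-2\eta)$. Now
\[
DN=DW=(I-P)(M-[M]_r)W,
\]
and both bounds follow because $D=(O\mid DN)$.

(ii) We have $f\le1+\|Y\|$. By (\ref{eY}),
$\EE\|Y\|\le\gamma\int_0^\infty\min\{1,2t^{-q}\}\,dt=2^{1/q}\gamma q/p$.
Finally, $4\cdot2^{1/q}<6$ for $q\ge2$.
\end{proof}

\begin{remark}\label{reta}
\emph{The size of $\eta$.} Lemma \ref{ltail} for $H=I_r$ and bound (\ref{ec})
give
\begin{equation}\label{einv}
\PP\{\|V_1^+\|\ge4t\sqrt l/q\}\le2t^{-q}.
\end{equation}
If $U$ is Gaussian, the same argument applies to $U^T$, with $m$ in place of $l$.
So for $t\ge1$, with probability at least $1-4t^{-q}$,
\[
\sigma_r(UV)\ge\frac1{\|U^+\|\,\|V_1^+\|}\ge\beta,\qquad\text{where}\quad
\beta=\frac{q(m-r+1)}{16t^2\sqrt{lm}}.
\]
In this event $\eta\le\|E\|/\beta$ and $\sigma_r(M)\ge\beta-\|E\|$, while
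$\sigma_{r+1}(M)\le\|E\|$. For small $E$ it is therefore likely that Theorem
\ref{trel} applies and that $M$ has numerical rank $r$. The latter is the
parenthetical claim of \cite[Theorem 1.4]{PZS16}.
\end{remark}

\subsection{Optimality of the factor $f$}

\begin{theorem}\label{tsharp}
Fix $U$ and $V$. Let $\mathbf w$ be a unit vector orthogonal to $\RR(U)$, let
$\mathbf v$ be a top right singular vector of $Y$, and put
$E=(O\mid\epsilon\,\mathbf w\mathbf v^T)$. Then
$\Delta\ge f\sigma_{r+1}(M)>0$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Here $\RR(M_1)=\RR(U)$. Hence $D=E$, $\Delta=\epsilon$, and $\rank(M)>r$.

Let $\mathbf z\in\ker V$ have blocks $\mathbf z_1$ and $\mathbf z_2$. Then
$Y\mathbf z_2=-V_1^+V_1\mathbf z_1$, and $V_1^+V_1$ is an orthogonal projector.
Therefore
\[
\|\mathbf z\|^2\ge\|Y\mathbf z_2\|^2+\|\mathbf z_2\|^2\ge
f^2(\mathbf v^T\mathbf z_2)^2=f^2\|M\mathbf z\|^2/\epsilon^2 .
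\]
Since $\dim\ker V=n-r$, the minimax principle gives
$\sigma_{r+1}(M)\le\epsilon/f$.
\end{proof}

\subsection{Comparison with the earlier estimates}

For a factor-Gaussian matrix $UV$, part (i) of \cite[Theorem 4.4]{PZS16} states,
in our notation, that
\begin{equation}\label{eold}
|\Delta-\sigma_{r+1}(M)|\le f_d\,\sigma_{r+1}(M)+O(\sigma_{r+1}^2(M)),
\end{equation}
where
\[
f_d=\sqrt{8(n-r)l}\;\|V_1^+\|\,\|U^+\|\,\kappa(B).
\]
Letting $\epsilon\to0$ in Theorem \ref{tsharp} shows that (\ref{eold}) would force
$f_d\ge f-1$. Now fix $n$, $l$, $r$ and $B$, and let $m\to\infty$. By Remark
\ref{reta}, $f_d\to0$ in probability. But $f-1$ is positive with probability 1 and
does not depend on $m$. So (\ref{eold}) fails with probability tending to 1.

The cause is the last step of the proof of \cite[Theorem 4.2]{PZS16}. There a
difference of two projectors is applied to $M$, but its norm is not multiplied by
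$\|M\|$. That factor is present in the earlier bound \cite[Theorem 7.4]{PQY15}.
Once it is restored, the estimate follows from ours, with no second-order term.

\begin{corollary}\label{cold}
Let $UV$ be factor-Gaussian.

(i) If $\eta\le1/4$, then
\[
|\Delta-\sigma_{r+1}(M)|\le2f\,\sigma_{r+1}(M)\le\|M\|\,f_d\,\sigma_{r+1}(M).
\]

(ii) If $p>0$, then
\[
\EE f_d<e^2\sqrt{8(n-r)l}\;\kappa(B)\,\frac{\sqrt{ml}}{(m-r)p}.
\]
\end{corollary}

\begin{proof}
(i) The first inequality follows from Theorem \ref{trel} and $f\ge1$.

The matrix $V_1^+V=(V_1^+V_1\mid Y)$ has norm $f$, because $V_1^+V_1$ is a nonzero
orthogonal projector whose range contains $\RR(Y)$. It also equals
$V_1^+U^+(M-E)$. Hence
\[
\|V_1^+\|\,\|U^+\|\,\|M\|\ge f-\eta\ge3f/4,
\]
and so $\|M\|f_d\ge3\sqrt8\,f/4>2f$.

(ii) Apply Theorem \ref{tmean} to the independent matrices $V_1$ and $U^T$.
\end{proof}

Part (ii) of \cite[Theorem 4.4]{PZS16} has $r$ in place of $\sqrt{ml}$. This
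cannot hold for large $m$ either, since
$\EE\|U^+\|\ge\EE\chi_m^{-1}\ge1/\sqrt m$.

\begin{remark}
Theorem 5.2(i) of \cite{PLSZ19} bounds the relative error in both norms by
$\sqrt{1+100n/l}$. Its bound on the failure probability exceeds $e^{-p/20}$, and
its hypotheses imply that $q>21l/22$ and $\|E\|\,\|U^+\|\le\sqrt l/48$.

Under these two inequalities, take $t=1.6$ in (\ref{eY}) and (\ref{einv}). Then
$f^2\le46n/l$ and $\eta\le0.14$, so Theorem \ref{trel} gives the factor
$\sqrt{89n/l}$ for every $B$ of full rank. The failure probability is at most
$4\cdot1.6^{-q}$, which is below $e^{-p/20}$ for $p\ge3$.
\end{remark}

\section{Conclusions: extension to the primal theorem}\label{sconc}

The same proof covers a fixed input and a Gaussian multiplier. The range of $Y$
lies in $\RR(V_1^T)$, and $Y^TV_1^T=V_2^T$. Therefore
\[
\|Y\|=\max_{\mathbf y\ne\mathbf 0}\frac{\|V_2^T\mathbf y\|}{\|V_1^T\mathbf y\|}
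\qquad\text{and}\qquad
f=\max_{\mathbf 0\ne\mathbf v\in\RR(V^T)}\frac{\|\mathbf v\|}{\|BB^+\mathbf v\|}.
\]
Thus $f$ depends only on the subspaces $\RR(V^T)$ and $\RR(B)$, and it does not
change when one orthogonal map is applied to both. Its distribution is therefore
the same whichever of the two is fixed while the other is uniformly random. (A
similar exchange of randomness is used in \cite[Section 2.2]{Y26}.)

Now fix $M$, write $[M]_r=UV$ with $\rank(V)=r$, put $E=M-[M]_r$, and let $B$ be
Gaussian. Lemma \ref{lid} and (\ref{eY}) give
\[
\PP\big\{\Delta>\sqrt{1+t^2\gamma^2}\;\sigma_{r+1}(M)\big\}\le2t^{-(l-r+1)}.
\]
This is the primal theorem \cite[Theorem 1.3]{PZS16}, for every $l\ge r$. Primal
bounds of this kind are well known; see \cite{HMT11} and \cite{WC15}.

\bigskip
\noindent{\bf\LARGE Appendix}
\appendix

\section{The expected norm of a Gaussian pseudo inverse}

The following bound is \cite[Proposition 10.2]{HMT11}, where it is derived from
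\cite{CD05}. The test vector gives a direct proof.

\begin{theorem}\label{tmean}
If $G$ is an $r\times l$ Gaussian matrix and $p=l-r>0$, then
$\EE\|G^+\|<e\sqrt l/p$.
\end{theorem}

\begin{proof}
Put $\mu=\EE|g|^p$ for a standard normal variable $g$. The formula
$\EE\chi_k^s=2^{s/2}\,\Gamma(\frac{k+s}2)/\Gamma(\frac k2)$, valid for $s>-k$,
shows that
\[
\mu=2^{p/2}\,\Gamma(q/2)/\sqrt\pi\qquad\text{and}\qquad\EE\chi_q^{-p}=1/\mu .
\]
Take $p$th moments in (\ref{eprobe}) for $H=I_r$, and use (\ref{elaw}) and
(\ref{ec}):
\[
\mu\,\EE\|G^+\|^p\le\EE\chi_r^p\;\EE\chi_q^{-p}\le l^{p/2}/\mu .
\]
Stirling's bound $\Gamma(y)>\sqrt{2\pi}\,y^{y-1/2}e^{-y}$, for $y>0$, yields
\[
\mu^2>\frac2e\Big(1+\frac1p\Big)^p\Big(\frac pe\Big)^p>\Big(\frac pe\Big)^p .
\]
Hence $(\EE\|G^+\|)^p\le\EE\|G^+\|^p<(e\sqrt l/p)^p$.
\end{proof}

\end{document}
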